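# Approximating Scaled Relative Graphs of Discrete-Time LTI Systems: The Limits of Finite-Duration Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Ruiz showed that truncated sinusoids approach every point in the scaled relative graph (SRG) closure of a stable, square, finite-dimensional discrete-time linear time-invariant (LTI) system. This paper determines how far that construction can be improved. Let $\delta_N$ be the Hausdorff distance between the closure and the set generated by all inputs of duration $N$. We prove that $\delta_N\le\pi L/N$, where $L$ is the Lipschitz constant of the frequency response, and that $\pi$ is the best universal constant. For a system of order $n$, either all frequency-wise SRGs coincide and $\delta_N$ eventually vanishes, or $\delta_N$ has exact order $N^{-\kappa}$ for a rational $\kappa\in[1,2n]$. For nonconstant single-input single-output systems with real coefficients, the possible exponents are exactly the rationals in $[1,3/2]$. When the order and the number of channels are unrestricted, every rational $\kappa\ge1$ occurs.

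## I. Introduction

The scaled relative graph (SRG) of Ryu, Hannah, and Yin [1] records the gains and phases of an operator as a planar set. Chaffey et al. [2] made it a tool for feedback analysis. For linear operators, Pates [3] described it through a numerical range and through the gains of real shifts of the operator. Nauta and Pates [4] computed these gains for discrete-time linear time-invariant (LTI) systems. Shi and Ruiz [5] proved that the SRG closure of a stable system is the hyperbolic convex hull of its frequency-wise SRGs. Their proof approaches each point with sinusoids truncated to $N$ samples and gives no rate.

The closest quantitative results concern Toeplitz matrices. Their numerical ranges converge [6]. For a fixed nonconstant Hermitian rational symbol, an extreme eigenvalue converges at a rate $N^{-2k}$, where the even integer $2k$ measures the flatness of the symbol at its extremum [7]–[9]; see [10] for block symbols. Tu, Boczar, and Recht [11] bounded the length needed to approximate the $\mathcal H_\infty$ norm.

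These results treat one gain at a time. The SRG involves a continuum of shifted gains, and the shift that is hardest to approximate can move with $N$. We handle this with a two-sided eigenvalue estimate whose constants depend only on the size and degree of the symbol. The resulting exponents need not be integers.

Our main results, Theorems 2–4, classify the best rates available to inputs of duration $N$ for stable, square, finite-dimensional systems with real coefficients. Unless all frequency-wise SRGs coincide, the optimal error has exact order $N^{-\kappa}$ with $\kappa$ rational. Single-input single-output (SISO) systems realize precisely the rationals in $[1,3/2]$. Multiple-input multiple-output (MIMO) systems of unrestricted size realize all rationals $\kappa\ge1$. Theorem 1 gives the sharp universal bound $\pi L/N$. By comparison, the inputs of [5] do no better than $N^{-1/2}$ at any real point of the closure of a nonconstant SISO system.

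Section II fixes notation and proves two lemmas. Section III establishes the bounds. Section IV constructs the examples, and Section V concludes.

## II. Preliminaries

### A. Notation

The imaginary unit is $j$. The extreme singular values of a matrix are $\bar\sigma$ and $\underline\sigma$. Its adjugate is $\operatorname{adj}$, which equals $1$ for a scalar. We write $X\lesssim Y$ if $X$ is at most a constant times $Y$, and $X\asymp Y$ if also $Y\lesssim X$. Unless stated otherwise, constants may depend on the system, but not on $N$, the frequency, or the shift.

We use two standard results.

* **Fejér–Riesz factorization** [12]. A positive semidefinite matrix trigonometric polynomial of degree at most $n$ equals $M^*M$, where $M$ is a square matrix polynomial in $e^{-j\theta}$ of degree at most $n$.
* **Semialgebraic functions** [13]. Suprema and infima of semialgebraic families are semialgebraic. As $h\downarrow0$, a real semialgebraic function either vanishes identically or is asymptotic to a nonzero multiple of $h^\kappa$ with $\kappa$ rational.

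### B. Finite-Duration Scaled Relative Graphs

As in [5], consider
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad x_0=0,\tag{1}$$
with real matrices, $n\ge1$ states, $m$ inputs, $m$ outputs, and $A$ Schur stable. Let $G(z)$ be the transfer matrix, $G_d(\theta)=G(e^{j\theta})$, and $T$ the induced operator on complex one-sided square-summable sequences. The transform of an input $u$ is $U(\theta)=\sum_ku_ke^{-jk\theta}$.

An input $u$ of unit norm, with output $y=Tu$, generates the SRG point
$$z_u=\Re\langle u,y\rangle+j\,\big\|y-\Re\langle u,y\rangle\,u\big\|\tag{2}$$
and its conjugate. For fixed $u$, the right side of (2) is $1$-Lipschitz in $y$. For real $\alpha$,
$$|z_u-\alpha|=\|(T-\alpha I)u\|.\tag{3}$$

Let $\mathcal S=\operatorname{cl}\operatorname{SRG}(T)$. Let $\mathcal U_N$ be the space of inputs supported in $\{0,\dots,N-1\}$, and let $\mathcal S_N\subseteq\mathcal S$ be the compact set that they generate. Outputs are not truncated. The quantity of interest is
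$$\delta_N=\max_{z\in\mathcal S}\operatorname{dist}(z,\mathcal S_N).$$
It is nonincreasing in $N$. It measures the best accuracy possible when the input may depend on both the model and the target point.

### C. Shifted Gains

For real $\alpha$, let $R(\alpha)$ and $r(\alpha)$ be the largest and smallest distances from $\alpha$ to points of $\mathcal S$. Define $R_N(\alpha)$ and $r_N(\alpha)$ in the same way from $\mathcal S_N$. Each frequency-wise set $\operatorname{SRG}(G_d(\theta))$ lies in $\mathcal S$ [5, Remark 2]. Together with (3) and Parseval's identity, this gives
$$R(\alpha)=\max_\theta\bar\sigma(G_d(\theta)-\alpha I),\qquad r(\alpha)=\min_\theta\underline\sigma(G_d(\theta)-\alpha I).\tag{4}$$

The next lemma is a metric version of the description by annuli in [3].

**Lemma 1.** *Let $\mathcal S'$ be $\mathcal S_N$ or a frequency-wise SRG, with extreme distances $R'(\alpha)$ and $r'(\alpha)$ from $\alpha$. Then*
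$$\max_{z\in\mathcal S}\operatorname{dist}(z,\mathcal S')=\sup_{\alpha\in\mathbb R}\max\{R(\alpha)-R'(\alpha),\ r'(\alpha)-r(\alpha)\}.\tag{5}$$

*Proof.* The triangle inequality gives "$\ge$". For the converse, let $z_0=x_0+jy_0\in\mathcal S$, with $y_0\ge0$, be at distance $d>0$ from $\mathcal S'$. Let $\mathcal D$ be the open disk of radius $d$ about $z_0$.

Apply the map $z\mapsto(x,s)=(\Re z,|z|^2)$. The image of $\mathcal S'$ is the joint numerical range of two Hermitian forms, so it is convex by the Toeplitz–Hausdorff theorem. The image of $\mathcal D$ is
$$\{(x,s):\ s\ge x^2,\ \ s-2x_0x-2y_0\sqrt{s-x^2}+|z_0|^2<d^2\},$$
which is convex because $\sqrt{s-x^2}$ is concave. The images are disjoint, so a line separates them. There are three cases.

If the line does not have the form $x=\text{const}$, it corresponds to a circle with a real center $\alpha$. When $\mathcal D$ is inside this circle, $|z_0-\alpha|+d\le r'(\alpha)$, so $r'(\alpha)-r(\alpha)\ge d$.

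When $\mathcal D$ is outside, $|z_0-\alpha|\ge R'(\alpha)+d$, so $R(\alpha)-R'(\alpha)\ge d$. This also holds for a circle of radius zero, since then $\mathcal S'=\{\alpha\}$.

If the line is $x=\text{const}$, let $\alpha$ tend to infinity on the side of $\mathcal S'$. Then $\liminf(R(\alpha)-R'(\alpha))\ge d$. ∎

By (4), both $R(\alpha)$ and $r(\alpha)$ are attained on frequency-wise SRGs. Hence, (5) implies
$$\delta_N=\sup\Big\{\operatorname{dist}(z,\mathcal S_N):z\in\bigcup_\theta\operatorname{SRG}(G_d(\theta))\Big\}.\tag{6}$$

### D. Toeplitz Forms

For a positive semidefinite matrix function $\Pi(\theta)$, define
$$\lambda_N(\Pi)=\min_{u\in\mathcal U_N,\ \|u\|=1}\frac1{2\pi}\int_{-\pi}^{\pi}U^*\Pi U\,d\theta .$$
Since $\|U(\theta)\|^2\le N$, a set of measure at most $1/N$ carries less than half of the input energy. Therefore,
$$\Pi\succeq\gamma I\ \text{ outside a set of measure at most }1/N\quad\Longrightarrow\quad\lambda_N(\Pi)\ge\gamma/2.\tag{7}$$

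For upper bounds we use powers of the Dirichlet kernel, as in [9]. For a fixed integer $\nu\ge1$ and $N\ge2\nu$, put $k=\lfloor N/(2\nu)\rfloor$ and
$$W_\nu(\phi)=\Big(\frac1k\sum_{i=0}^{k-1}e^{-ji\phi}\Big)^\nu.$$
This polynomial has degree less than $N/2$ and satisfies
$$|W_\nu(\phi)|\lesssim(1+N|\phi|)^{-\nu}\ \ (|\phi|\le\pi),\qquad |W_\nu(\phi)|\asymp1\ \ (|\phi|\le2/N).\tag{8}$$

For $0<h\le1$, an *$h$-arc* is a set $\mathcal I=\{\theta:|e^{j\theta}-e^{j\theta_0}|\le h\}$. For a trigonometric polynomial $\Pi\succeq0$, define
$$\mu(\Pi,h)=\min_{h\text{-arcs }\mathcal I}\ \frac{\max_{\mathcal I}\det\Pi}{\max_{\mathcal I}\operatorname{tr}\operatorname{adj}\Pi},\tag{9}$$
with $\mu=0$ if $\det\Pi\equiv0$. Estimating a lowest eigenvalue by the size of the symbol on uncertainty cells is an idea of Fefferman and Phong [14]. We need the following matrix version.

**Lemma 2.** *Let $\Pi\succeq0$ be an $m\times m$ trigonometric polynomial of degree at most $n$. If $\det\Pi\equiv0$, then $\lambda_N(\Pi)=0$ for $N>(m-1)n$. In all cases,*
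$$\lambda_N(\Pi)\asymp\mu(\Pi,1/N)\qquad(N\ge N_0),$$
*where $N_0$ and the constants depend only on $m$ and $n$.*

*Proof.* Write $\Pi=M^*M$ by Fejér–Riesz factorization. If $\det M\equiv0$, Cramer's rule gives a nonzero polynomial null vector of degree at most $(m-1)n$. This proves the first claim. Assume from now on that $\det\Pi\not\equiv0$, and set $h=1/N$.

A nonzero trigonometric polynomial $f\ge0$ of degree at most $mn$ is a constant times a product of at most $2mn$ factors $\ell(\theta)=|e^{j\theta}-\zeta|$. On an $h$-arc $\mathcal I$ centered at $\theta_0$, each factor satisfies $\max_{\mathcal I}\ell\ge h/2$. Since $\ell(\theta)\le\ell(\theta_0)+|\theta-\theta_0|$, we obtain
$$f(\theta)\le(1+2N|\theta-\theta_0|)^{2mn}\max_{\mathcal I}f\qquad\text{for all }\theta.\tag{10}$$

Let $E$ be the set on which some factor is smaller than $\eta h$. We can fix $\eta=\eta(m,n)>0$ so that $E$ has measure at most $h$. For $\theta\in\mathcal I\setminus E$, we have $\max_{\mathcal I}\ell\le\ell(\theta)+2h\le(1+2/\eta)\ell(\theta)$. Thus, for every $h$-arc,
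$$f(\theta)\gtrsim\max_{\mathcal I}f\qquad(\theta\in\mathcal I\setminus E).\tag{11}$$

We first prove the lower bound. Apply (11) to $f=\det\Pi$, using the arc centered at $\theta\notin E$. The least eigenvalue of $\Pi(\theta)$ is at least
$$\frac1{\operatorname{tr}\Pi(\theta)^{-1}}=\frac{\det\Pi(\theta)}{\operatorname{tr}\operatorname{adj}\Pi(\theta)}\gtrsim\mu(\Pi,h).$$
Now (7) applies.

For the upper bound, let $\mathcal I$, centered at $\theta_0$, attain (9). The squared Frobenius norm of $\operatorname{adj}M$ is $\operatorname{tr}\operatorname{adj}\Pi$. Hence, some column $v$ of $\operatorname{adj}M$ satisfies
$$\max_{\mathcal I}\|v\|^2\ge\frac1m\max_{\mathcal I}\operatorname{tr}\operatorname{adj}\Pi,\qquad v^*\Pi v=\det\Pi .$$
Take $U(\theta)=W_{mn+1}(\theta-\theta_0)v(\theta)$, which has degree less than $N$ for $N\ge N_0$. By (8) and (10),
$$\int U^*\Pi U\,d\theta\lesssim h\max_{\mathcal I}\det\Pi .$$
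The arc $\mathcal I$ has length at least $2h$. Therefore, (8) and (11), with $f=\|v\|^2$, give
$$\int\|U\|^2d\theta\gtrsim h\max_{\mathcal I}\operatorname{tr}\operatorname{adj}\Pi .$$
Dividing completes the proof. ∎

## III. Finite-Duration Approximation of the SRG Closure

We begin with a bound that holds for every system and every duration.

**Theorem 1.** *For system (1), let $L=\max_\theta\|G_d'(\theta)\|$. Then*
$$\delta_N\le\pi L/N\qquad(N\ge1).$$
*The unit delay has $L=1$ and $\delta_N\ge2\sin\frac{\pi}{2(N+1)}$, so $\pi$ cannot be replaced by a smaller constant.*

*Proof.* Put $K=N+1$ and $\lambda=4\sin^2\frac\pi{2K}$. Consider the classical sine (Fejér–Korovkin) window
$$w_k=\sqrt{2/K}\,\sin\frac{(k+1)\pi}{K},\qquad 0\le k<N,$$
with transform $W$. It is a unit eigenvector for the least eigenvalue $\lambda$ of the $N\times N$ matrix $\operatorname{tridiag}(-1,2,-1)$. Let $s=2\sin(\phi/2)$. Parseval's identity for the first and second differences of $w$ gives
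$$\frac1{2\pi}\int s^2|W|^2d\phi=\lambda,\qquad\frac1{2\pi}\int s^4|W|^2d\phi=\lambda^2+2w_0^2\le\lambda^2+\frac{4\lambda}K.\tag{12}$$

For $|\phi|\le\pi$, the power series of $\phi^2=4\arcsin^2(s/2)$ has nonnegative coefficients. Hence, $(\phi^2-s^2)/s^4\le(\pi^2-4)/16<3/8$. Since $\lambda\le\pi^2/K^2$ and $K\ge2$,
$$\frac1{2\pi}\int_{-\pi}^\pi\phi^2|W|^2d\phi\le\frac{\pi^2}{K^2}\Big(1+\frac3{2K}+\frac4{K^2}\Big)\le\frac{\pi^2}{K^2}\Big(1+\frac2K+\frac3{K^2}\Big)\le\frac{\pi^2}{N^2}.$$

Given $\theta$ and a unit vector $v$, the input $u_k=w_ke^{jk\theta}v$ therefore satisfies $\|Tu-G_d(\theta)u\|\le\pi L/N$. By the Lipschitz property of (2), $z_u$ is within $\pi L/N$ of the point of $\operatorname{SRG}(G_d(\theta))$ generated by $v$. The bound follows from (6).

For $G(z)=z^{-1}$, we have $r(1)=0$ and $r_N(1)=\sqrt\lambda$. ∎

**Remark 1.** The inputs in [5] are normalized truncations $u_N$ of a fixed nonzero sum of sinusoids $v$. Let $\alpha\in\mathcal S$ be real, with $\det(G-\alpha I)\not\equiv0$. The causal response of $G-\alpha I$ to $v$ is then nonzero at some time $k_0$, and truncation after $k_0$ leaves that sample unchanged. The truncated input has norm $O(\sqrt N)$, so (3) gives $|z_{u_N}-\alpha|\gtrsim N^{-1/2}$. These inputs need at least of the order of $\varepsilon^{-2}$ samples for accuracy $\varepsilon$, whereas $\lceil\pi L/\varepsilon\rceil$ samples suffice.

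**Theorem 2.** *For system (1), the following alternatives hold.*

*(i) If $\operatorname{SRG}(G_d(\theta))$ does not depend on $\theta$, then $\delta_N=0$ for $N>(m-1)n$.*

*(ii) Otherwise, there is a rational number $\kappa\in[1,2n]$ such that $\delta_N\asymp N^{-\kappa}$.*

*Proof.* Let $\chi(\theta)=\det(e^{j\theta}I-A)$ and $X_\alpha=G_d-\alpha I$. Define
$$\Pi_\alpha^+=|\chi|^2\big(R(\alpha)^2I-X_\alpha^*X_\alpha\big),\qquad\Pi_\alpha^-=|\chi|^2\big(X_\alpha^*X_\alpha-r(\alpha)^2I\big).$$
These are positive semidefinite trigonometric polynomials of degree at most $n$. Stability gives $|\chi|\asymp1$. Hence, uniformly in $\alpha$,
$$R^2-R_N^2\asymp\lambda_N(\Pi_\alpha^+),\qquad r_N^2-r^2\asymp\lambda_N(\Pi_\alpha^-).$$

All the determinants $\det\Pi_\alpha^\pm$ vanish identically exactly when both extrema in (4) are attained at every frequency, for every $\alpha$. By Lemma 1, this is equivalent to the hypothesis of (i). In that case, Lemmas 1 and 2 give (i).

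In general, put $\mu_\alpha^\pm=\mu(\Pi^\pm_\alpha,h)$ and
$$\psi(h)=\sup_{\alpha\in\mathbb R}\max\left\{\frac{\mu_\alpha^+}{R(\alpha)},\ \frac{\mu_\alpha^-}{\sqrt{r(\alpha)^2+\mu_\alpha^-}}\right\},$$
with $0/0=0$. The constants in Lemma 2 do not depend on $\alpha$, so (5) yields $\delta_N\asymp\psi(1/N)$ for large $N$. The definition of $\psi$ is semialgebraic, using $(\cos\theta,\sin\theta)$ as coordinates. Since $\psi(1/N)$ is finite for all large $N$, $\psi$ is finite near $0$. It therefore either vanishes near $0$ or has exact order $h^\kappa$ with $\kappa$ rational.

In case (ii), fix a shift and a sign for which $\det\Pi^\pm_\alpha\not\equiv0$. By the Cauchy–Binet formula, $\det(\rho^2I-X_\alpha^*X_\alpha)$ is a linear combination of $1$ and the squared moduli of the minors of $X_\alpha$. By the Schur determinant formula, each minor is a polynomial in $e^{j\theta}$ of degree at most $n$, divided by $\chi$. Thus,
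$$\det\Pi_\alpha^\pm=|\chi|^{2m-2}f,$$
where $f\ge0$ is a nonzero trigonometric polynomial of degree at most $n$.

Factoring $f$ as in the proof of Lemma 2 gives $\max_{\mathcal I}f\gtrsim h^{2n}$ on every $h$-arc. Hence, $\psi(h)\gtrsim h^{2n}$ and $\kappa\le2n$. Theorem 1 gives $\kappa\ge1$. Monotonicity of $\delta_N$ extends the estimate to all $N$. ∎

We call $\kappa$ the *duration exponent*. For SISO systems it is governed by the points where the Nyquist locus meets the real axis.

**Definition 1.** Let $g=G_d$ be a nonconstant SISO frequency response. A *contact* is a frequency $\theta_0\in[0,\pi]$ at which $g$ is real. Its *type* $(p,q)$ consists of the orders of vanishing of $g-g(\theta_0)$ and of $\Im g$ at $\theta_0$. Its *index* is $q/(q-p+1)$.

Always $q\ge p$, and $0$ and $\pi$ are contacts. There are finitely many contacts, because a stable transfer function that is real on the whole unit circle is constant.

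**Theorem 3.** *Every nonconstant SISO system (1) has $1\le\kappa\le3/2$. If $g$ takes distinct values at its contacts, then $\kappa$ is the least index of a contact, and*
$$\lim_{N\to\infty}N\delta_N=\pi\max\{|g'(\theta_0)|:\theta_0\text{ a contact}\}.\tag{13}$$

*Proof.* The frequency-wise SRGs $\{g(\theta),\overline{g(\theta)}\}$ vary, so Theorem 2(ii) applies.

*Upper estimate.* Take the normalized input with transform proportional to $W_3(\cdot-\theta)$. Let $\mathbb E$ denote averaging against its energy spectrum. By symmetry and (8), the first, second, and fourth moments about $\theta$ are $0$, $O(N^{-2})$, and $O(N^{-4})$. Taylor's formula gives
$$\mathbb Eg=g(\theta)+O(N^{-2}),\qquad\sigma:=\big(\mathbb E|g-\mathbb Eg|^2\big)^{1/2}\lesssim\frac{|g'(\theta)|}N+\frac1{N^2}.$$
The generated point is $\Re\,\mathbb Eg+j\sqrt{(\Im\,\mathbb Eg)^2+\sigma^2}$. Consequently,
$$\operatorname{dist}(g(\theta),\mathcal S_N)\lesssim\frac1{N^2}+\min\left\{\frac{|g'(\theta)|}N,\ \frac{|g'(\theta)|^2}{N^2|\Im g(\theta)|}\right\}.$$
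Bounding the minimum by a weighted geometric mean gives, for $1\le\beta\le2$,
$$\operatorname{dist}(g(\theta),\mathcal S_N)\lesssim N^{-\beta}\left(1+\frac{|g'(\theta)|^\beta}{|\Im g(\theta)|^{\beta-1}}\right).\tag{14}$$
The last factor is bounded near a contact of type $(p,q)$ when $(p-1)\beta\ge q(\beta-1)$, that is, when $\beta$ is at most the index.

*Lower estimate.* Let $\theta_0$ be a contact of type $(p,q)$ with value $a$. Suppose that no real zero of $g-a$ has order greater than $p$. We claim that, for small real $\tau$,
$$r_N(a+\tau)\gtrsim|\tau|^{1-1/p}/N,\tag{15}$$
with the convention $|\tau|^0=1$.

Near a zero of order $p'\le p$, write $g-a=\varphi^{p'}$ with $\varphi$ locally biholomorphic. Then $|g-a-\tau|$ is the product of the distances from $\varphi$ to the $p'$th roots of $\tau$. All but the smallest of these distances are $\gtrsim|\tau|^{1/p'}$. The smallest is $\gtrsim1/N$ outside a set of frequencies whose measure, summed over all zeros, is at most $1/N$. Away from the zeros, $|g-a-\tau|\gtrsim1$. Thus, (7) proves (15).

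If $p=1$, the choice $\tau=0$ gives $\delta_N\gtrsim1/N$. If $q>p$, take $\alpha=\Re g(\theta_0+t)$ for small $t>0$. Then $|\alpha-a|\asymp t^p$, and
$$r(\alpha)\lesssim t^q,\qquad r_N(\alpha)\gtrsim t^{p-1}/N.$$
Choose $t^{q-p+1}=\eta/N$ with a sufficiently small fixed $\eta>0$. In both cases we obtain
$$\delta_N\gtrsim N^{-q/(q-p+1)}.\tag{16}$$

*The barrier $3/2$.* Let $a$ be the least real value of $g$. The Nyquist locus has winding number zero about every point of $(-\infty,a)$. By stability and the argument principle, $G$ omits this ray on $|z|>1$, which corresponds to $\Im\theta<0$.

Choose a contact $\theta_0$ with value $a$ and with $p$ as large as possible. Write $g(\theta_0+t)=a+\gamma t^p+O(t^{p+1})$. As $\tau\downarrow0$, the $p$ small solutions of $g(\theta_0+t)=a-\tau$ are asymptotic to the $p$th roots of $-\tau/\gamma$. None has negative imaginary part. Hence, all $p$th roots of $-1/\gamma$ lie in the closed upper half-plane.

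It follows that either $p=1$, or $p=2$ and $\gamma$ is real and negative. In the second case $q\ge3$. In both cases (16) applies and the index is at most $3/2$. This proves $\kappa\le3/2$.

Assume from now on that the contact values are distinct. The least index is at most $3/2$, so a contact attaining it has $p=1$ or $q>p$. Estimate (16) applies to that contact. Estimates (14) and (6) give the matching upper bound.

*The limit (13).* Outside any fixed neighborhood of the contacts and their negatives, (14) gives an error $O(N^{-2})$. At any frequency, the sine window gives an error at most $\pi|g'(\theta)|/N+O(N^{-3/2})$, by Taylor's formula and (12). Shrinking the neighborhood and using (6) proves the upper bound in (13).

For the lower bound, let $\theta_0$ attain the maximum, which we may assume is positive, and put $a=g(\theta_0)$. The zeros of $g-a$ are $\pm\theta_0$, counted once if they coincide modulo $2\pi$, and they are simple. We show that $\liminf Nr_N(a)\ge\pi|g'(\theta_0)|$. For a single zero, this is the constant found in [7].

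Let the unit input $u\in\mathcal U_N$ attain $r_N(a)=O(1/N)$, and put
$$V_\pm(\xi)=N^{-1/2}U(\pm\theta_0+\xi/N).$$
These entire functions are bounded by $\max\{1,e^{\Im\xi}\}$. Pass to a subsequence that realizes the lower limit and along which they converge locally uniformly. By Fatou's lemma and the Paley–Wiener theorem, the limits are Fourier transforms of functions $v_\pm\in L_2(\mathbb R)$ supported in $[0,1]$.

The energy of $U$ farther than $\Omega/N$ from the zeros is $O(\Omega^{-2})$, uniformly in $N$. Hence, $\sum_\pm\|v_\pm\|^2=1$. Fatou's lemma now shows that $v_\pm\in H^1(\mathbb R)$ and
$$\liminf N^2r_N(a)^2\ge|g'(\theta_0)|^2\sum_\pm\|v_\pm'\|^2\ge\pi^2|g'(\theta_0)|^2.$$
The last step is Wirtinger's inequality on $[0,1]$. Since $r(a)=0$, we have $\delta_N\ge r_N(a)$, and (13) follows. ∎

## IV. Examples

### A. SISO Filters

The low-pass and high-pass filters studied in [4], [5] are
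$$\frac{0.1z^2+0.196z+0.103}{z^2-0.94z+0.33},\qquad\frac{0.57z^2-1.1358z+0.5681}{z^2-0.94z+0.33}.$$
Each has three contacts with distinct values, so (13) applies.

| Filter | Contacts | Modulus of $g'$ at the contacts | $\lim N\delta_N$ |
|---|---|---|---|
| Low-pass | $0,\ 2.73,\ \pi$ | $1.765,\ 0.038,\ 0.002$ | $5.55$ |
| High-pass | $0,\ 0.046,\ \pi$ | $0.005,\ 0.133,\ 0.295$ | $0.93$ |

The entries are rounded. It was observed in [5] that the two closures almost coincide. Nevertheless, the low-pass filter asymptotically needs inputs about six times as long for the same accuracy.

The filter $G(z)=3z^{-1}-z^{-3}$ has $\Im g=-4\sin^3\theta$. Its only contacts are $0$ and $\pi$, with values $\pm2$ and type $(2,3)$. It therefore attains $\kappa=3/2$.

### B. Systems With a Prescribed Exponent

We will use the following fact, which is a direct evaluation of (2). For real $a$ and $\gamma>0$,
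$$\operatorname{SRG}\begin{bmatrix}a&\gamma\\0&a\end{bmatrix}=\{z:|z-a|^2\le\gamma|\Im z|\}.\tag{17}$$
This set consists of two disks of diameter $\gamma$, tangent to the real axis at $a$.

**Theorem 4.** *Every rational $\kappa\ge1$ is the duration exponent of a square finite impulse response (FIR) system with real coefficients. If $\kappa\le3/2$, the system can be chosen SISO.*

*Proof.* The unit delay has $\kappa=1$. We divide the remaining values into three ranges.

*A scalar filter.* For $1<\kappa<2$, write $1-1/\kappa=(p-1)/q$ with integers $q>p\ge2$, so that type $(p,q)$ has index $\kappa$. We construct a real FIR filter with distinct contact values, one contact of type $(p,q)$, and all other contacts of type $(2,3)$.

Choose $\theta_*\in(0,\pi)$ that is not a multiple of $\pi/p$, and put
$$y_0=\sin^3(p\theta)\,(\cos\theta-\cos\theta_*)^q.$$
For each real polynomial $\rho$, there is a unique real FIR filter with zero feedthrough and $\Im g=\rho(\cos\theta)y_0$. If $\rho>0$ on $[-1,1]$, its contacts are $\theta_*$ and $i\pi/p$ for $0\le i\le p$. Denote their cosines by $t_*$ and $t_i$.

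Write $\Re g=X(\cos\theta)$, and regard $y_0$ as a function of $t=\cos\theta$ for $\theta\in[0,\pi]$. The classical identity
$$\operatorname{p.v.}\int_{-1}^1\frac{\sin(k\arccos t)}{t-x}\,dt=-\pi\cos(k\arccos x),\qquad k\ge1,\ |x|\le1,$$
gives the case $l=0$ of
$$X^{(l)}(x)=\frac{l!}\pi\int_{-1}^1\frac{\rho(t)y_0(t)}{(t-x)^{l+1}}\,dt.\tag{18}$$
Taking successive difference quotients at a zero of $y_0$ proves (18) in the following ranges: $l\le2$ at an interior $t_i$, $l\le p$ at $t_*$, and $l\le1$ at $\pm1$. All these integrals converge absolutely.

We seek $\rho>0$ such that
$$X'(t_i)=0\quad(1\le i<p),\qquad X^{(l)}(t_*)=0\quad(1\le l<p).\tag{19}$$
As $\rho$ ranges over the positive polynomials, the left sides of (19) form a convex cone. If this cone is not the whole space, it lies in a closed half-space. By (18) and polynomial approximation, there is then a nonzero function
$$\Psi(t)=\sum_{i=1}^{p-1}\frac{b_i}{(t-t_i)^2}+\frac{Q(t)}{(t-t_*)^p},\qquad\deg Q\le p-2,$$
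with $y_0\Psi\ge0$ on $(-1,1)$. Since $y_0$ changes sign at each interior $t_i$, so does $\Psi$. This forces every $b_i$ to vanish and gives $Q$ at least $p-1$ zeros. Thus $\Psi=0$, a contradiction. Hence, (19) has a positive solution.

We also need the following quantities to be nonzero: $X''(t_i)$ at the interior $t_i$, $X^{(p)}(t_*)$, $X'(\pm1)$, and all differences of contact values. By uniqueness of partial fractions, none of their kernels in (18) lies in the span of the kernels of (19). Therefore, none of these finitely many functionals vanishes identically on the solution space of (19). A small perturbation of $\rho$ within that space makes them all nonzero and preserves positivity. This gives the required filter.

*The range $1<\kappa\le3/2$.* The contacts of this filter have indices $\kappa$ and $3/2$. Theorem 3 shows that its exponent is $\kappa$.

*The range $3/2<\kappa<2$.* Form the direct sum of the filter with one constant block (17), with $\gamma=1$, at each contact value $a\ne g(\theta_*)$. The SRGs of these blocks lie in $\mathcal S_1$.

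At a small frequency offset $t$ from a contact of type $(2,3)$, we have $|g-a|^2\asymp t^4$ and $|\Im g|\asymp|t|^3$. Thus, near these contacts, the Nyquist locus also lies in $\mathcal S_1$. On the rest of the locus, (14) gives an error $O(N^{-\kappa})$. The extrema in (4) are attained in individual blocks, so (5) yields $\delta_N\lesssim N^{-\kappa}$.

For $\alpha$ near $g(\theta_*)$, the shifted constant blocks have least singular values bounded away from zero. Hence, (15) and (16) remain valid for the direct sum, and $\delta_N\gtrsim N^{-\kappa}$.

*The range $\kappa\ge2$.* Write $\kappa=2k(1+s/t)$ with integers $k,t\ge1$ and $0\le s\le t$. For real $\tau$, define
$$M=\begin{bmatrix}(1-e^{-j\theta})^k&\tau^t\\0&\tau^s(1-e^{-j\theta})^k\end{bmatrix},\qquad P(\tau,\theta)=M^*M .$$
We will realize this family as a Schur complement of the shifted-gain forms of one system.

Let $J=2t+1$ and $\gamma_l=al^2+c$ for $1\le l\le J$, where $a$ and $c$ are real variables. The products $\prod_{i\ne l}\gamma_i$ form a basis of the binary forms of degree $2t$ in $(a,c)$. Hence, there are Hermitian trigonometric polynomials $E_l(\theta)$ such that
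$$\sum_{l=1}^J\frac{E_l(\theta)}{\gamma_l}=\frac{\gamma_1^{2t}}{\gamma_1\cdots\gamma_J}\,P(a/\gamma_1,\theta).\tag{20}$$
Choose $\varepsilon>0$ so that every $I-\varepsilon E_l$ is positive definite. Factor $I-\varepsilon E_l=F_l^*F_l$ with $F_l$ a $2\times2$ FIR matrix, and set
$$H=\begin{bmatrix}jI&&&&\\F_1&jI&&&\\F_2&&2jI&&\\\vdots&&&\ddots&\\F_J&&&&JjI\end{bmatrix},$$
where the omitted blocks are zero.

Replacing each coefficient $H_i$ by $\left[\begin{smallmatrix}\Re H_i&-\Im H_i\\\Im H_i&\Re H_i\end{smallmatrix}\right]$, with entrywise real and imaginary parts, gives a real FIR system $G$. It is unitarily similar to the direct sum of $H$ and its coefficientwise conjugate. Conjugating inputs shows that both summands have the same $R,r,R_N,r_N$. We may therefore compute these quantities from $H$.

The eigenvalues of $H$ are not real, so $r(\alpha)>0$. Both $r(\alpha)$ and $R(\alpha)$ are continuous and differ from $|\alpha|$ by a bounded amount. Thus, $r\asymp R\asymp1+|\alpha|$. Consider the triples
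$$(a,b,c)=\frac{(1,-\alpha,\alpha^2-r^2)}{r}\quad\text{and}\quad(a,b,c)=-\frac{(1,-\alpha,\alpha^2-R^2)}{R},\qquad\alpha\in\mathbb R.$$
They form a bounded set on which $b^2-ac=1$. For each triple,
$$\Pi=aH^*H+b(H+H^*)+cI$$
is positive semidefinite at all frequencies and singular at some frequency. By (5), $\delta_N\asymp\sup\lambda_N(\Pi)$, where the supremum is over these triples.

Number the blocks from $0$ to $J$. For $l\ge1$, the blocks $(l,l)$ and $(l,0)$ of $\Pi$ are $\gamma_lI$ and $(b-jal)F_l$. If $\gamma_l=0$, semidefiniteness forces $a=b=0$, contradicting $b^2-ac=1$. The same argument applies on the closure of the set of triples. Hence, $\gamma_l\asymp1$.

Put $\tau=a/\gamma_1$. By (20), the Schur complement onto block $0$ is
$$\gamma_1I+\sum_l\Big(a-\frac{b^2+a^2l^2}{\gamma_l}\Big)F_l^*F_l=\Big(\gamma_1-\sum_l\frac1{\gamma_l}\Big)I+\frac{\varepsilon\gamma_1^{2t}}{\gamma_1\cdots\gamma_J}\,P(\tau,\theta).$$
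Its least eigenvalue has minimum zero over $\theta$. The same is true of $P$, which is singular at $\theta=0$. The scalar term on the right therefore vanishes.

The parameter $\tau$ is bounded. It takes every sufficiently small positive value, because $a=1/r(\alpha)$ tends continuously to zero as $\alpha\to\infty$. The block elimination and its inverse are uniformly bounded. Writing $\omega=|1-e^{-j\theta}|$, we obtain
$$\det\Pi\asymp\det P=\tau^{2s}\omega^{4k},\qquad\operatorname{tr}\operatorname{adj}\Pi\asymp\operatorname{tr}P+\det P\asymp\omega^{2k}+\tau^{2t}.$$
The ratio of the right sides increases with $\omega$, and the least value of $\max_{\mathcal I}\omega$ over $h$-arcs has order $h$. Lemma 2 now gives
$$\delta_N\asymp\sup_\tau\frac{\tau^{2s}N^{-4k}}{N^{-2k}+\tau^{2t}}.$$
The denominator is at least $\tau^{2s}N^{-2k(1-s/t)}$, and it equals twice this quantity at $\tau=N^{-k/t}$. Hence, $\delta_N\asymp N^{-2k(1+s/t)}=N^{-\kappa}$. ∎

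**Remark 2.** In the last construction, each fixed shifted gain converges at the even rate $N^{-4k}$, as the classical theory predicts. The fractional exponent comes from the motion of the worst shift. The closure also avoids the real axis, so the Beltrami–Klein map is bi-Lipschitz on its upper half. These exponents therefore persist when the error is measured in the disk used in [5].

### C. The Fastest Rate for a Given Order

Let $f$ be a real FIR filter of degree $n$ with $|f(e^{j\theta})|^2=2-\sin^{2n}(\theta/2)$, and let
$$G=\begin{bmatrix}0&f\\0&0\end{bmatrix}.$$
This system has order $n$. Its frequency-wise SRGs are the sets (17) with $a=0$ and varying $\gamma\le\sqrt2$.

For a unit scalar input $v$ of duration $N-n$, the span of $(f*v,0)$ and $(0,v)$ lies in $\mathcal U_N$. On this span, $T$ acts as the matrix in (17) with $\gamma=\|f*v\|$. By Lemma 2, $v$ can be chosen so that $2-\gamma^2\lesssim N^{-2n}$. Then (6) gives $\delta_N\le\sqrt2-\gamma\lesssim N^{-2n}$. Thus, the bound $\kappa\le2n$ in Theorem 2 is attained for every $n$, already with two channels.

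## V. Conclusions

For stable, square, finite-dimensional LTI systems, the finite-duration construction of [5] can be improved to the sharp universal error bound $\pi L/N$. Unless all frequency-wise SRGs coincide, the best error for an individual system has the order of a rational power of $N$. For nonconstant real SISO systems, no choice of inputs improves on $N^{-3/2}$, and every rational exponent in $[1,3/2]$ occurs. MIMO systems realize every rational exponent of at least one. The number of channels in our examples depends on the exponent, and the exact set of exponents for a fixed $m\ge2$ is not determined here.
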